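# Short proofs of the residual expansions for goodness-of-fit testing in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the four theorems of Neumeyer and Selk (2025b) on the empirical distribution function and the empirical characteristic function of residuals in a functional linear model. For the characteristic function, one variance calculation replaces all auxiliary lemmas and needs fewer assumptions. One assertion, the expansion of the distribution function for a merely consistent slope estimator, is false as printed. We give a counterexample and prove the expansion with the missing term.

## 1 Introduction

This note concerns tests for the error distribution in a linear model with scalar response and Hilbert space valued covariate. Such tests use residuals, and the slope estimator typically converges more slowly than $n^{-1/2}$. Our aim is to show as directly as possible why this does not affect the limit distributions.

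For finite-dimensional covariates, the empirical distribution function (cdf) of residuals is treated in Koul (2002), and their empirical characteristic function (ecf) in Hušková and Meintanis (2007). For functional covariates, Neumeyer and Selk (2025a) expand the cdf by way of a sequential empirical process. Neumeyer and Selk (2025b), cited below as NS, derive from this their Theorems 2.1 and 3.1 on the cdf. Their Theorems 4.1 and 4.2 on the ecf rest on four lemmas, the hardest of which uses a central limit theorem for U-statistics with values in a tensor product of Hilbert spaces.

We prove all four theorems and keep their numbers. The only statement not obtained as printed is Theorem 2.1(i), which is false (Remark 2.2). Our version has the same hypotheses and yields the printed conclusion whenever that conclusion is true.

The main simplification concerns the ecf. We collect the estimation errors of intercept, slope and scale in one vector. Its coefficient in the Taylor expansion is an ordinary sample mean, which a variance calculation allows us to replace by its expectation. The slope component of this expectation is zero. No U-statistics, tensor products, fourth moments of the covariate or error densities are needed.

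For the cdf we keep the usual combination of equicontinuity and Taylor's formula, as in van der Vaart and Wellner (2007) and Neumeyer and Selk (2025a). The savings are smaller here: all cases are treated together, no sequential process is used, and the composite hypothesis follows by substitution.

Section 2 contains the model and the expansion of the cdf. Sections 3 and 4 treat the two kinds of tests, and Section 5 concludes. The appendix contains the variance calculation. It also shows, as a supplement that is not used elsewhere, that the Donsker assumption of NS is superfluous under their rate conditions.

## 2 Model, assumptions and the empirical cdf of residuals

Let $\mathcal H$ be a separable real Hilbert space and
$$Y_j=\alpha+\langle X_j,\beta\rangle+\varepsilon_j,\qquad j=1,\dots,n,$$
with $\alpha\in\mathbb R$ and $\beta\in\mathcal H$. Estimators $\hat\alpha,\hat\beta$ give residuals $\hat\varepsilon_j=Y_j-\hat\alpha-\langle X_j,\hat\beta\rangle$. We write $\hat F_n$ and $F_n$ for the empirical cdfs of the residuals and of the errors, and a bar for a sample mean. The pair $(X,\varepsilon)$ is a copy of $(X_1,\varepsilon_1)$ independent of the sample, and $E_X$ integrates over $X$ only. The assumptions carry the same labels as in NS.

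- **(M)** The pairs $(X_j,\varepsilon_j)$ are iid with law $P$. The error is centred, has cdf $F$ and is independent of the covariate.
- **(e)** $F$ is twice differentiable, and $f=F'$ and $f'$ are bounded.
- **(X)** $E\|X\|^2<\infty$.
- **(b)** There is a set $\mathcal B\subset\mathcal H$ with $\mathbb P(\hat\beta-\beta\in\mathcal B)\to1$ such that the functions $(x,e)\mapsto I\{e\le v+\langle x,b\rangle\}$, $v\in\mathbb R$, $b\in\mathcal B$, form a $P$-Donsker class.
- **(ab.1)** $\hat\alpha=\overline Y_n-\langle\overline X_n,\hat\beta\rangle$ and $\|\hat\beta-\beta\|=o_{\mathbb P}(1)$.
- **(ab.1')** As (ab.1), with $\|\hat\beta-\beta\|=o_{\mathbb P}(n^{-1/4})$.
- **(ab.2)** $\alpha=\hat\alpha=0$, $\|\hat\beta-\beta\|=o_{\mathbb P}(n^{-1/4})$ and $E[X]=0$.
- **(ab.3)** As (ab.2), but with $E[X]\ne0$.

We use the following textbook facts (van der Vaart and Wellner 1996, Sections 1.8, 2.1, 2.6 and 2.10), with outer probability where necessary.

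- **(D)** If $\mathcal G$ is $P$-Donsker, $\mathbb G_n$ is the empirical process and $\delta_n=o_{\mathbb P}(1)$, then
$$\sup\{|\mathbb G_n(g-h)|:\ g,h\in\mathcal G,\ P(g-h)^2\le\delta_n\}=o_{\mathbb P}(1).$$
Indicators of half-lines or half-planes form Donsker classes, as do finite subsets of $L^2(P)$. The union of two Donsker classes that are bounded in $L^1(P)$ is Donsker.
- **(C)** If $V_j$ are iid centred elements of a separable Hilbert space with $E\|V_1\|^2<\infty$, then $\sqrt n\,\overline V_n$ converges in distribution to a centred Gaussian element with the covariance of $V_1$.

Fact (C) serves only to identify the limits in Section 4. For remainder terms it suffices that, for such $V_j$, the mixed terms have mean zero and so
$$E\|\overline V_n\|^2=n^{-1}E\|V_1\|^2. \tag{2.1}$$

We centre the covariates once and for all. With
$$\xi_j=X_j-E[X],\qquad b_n=\hat\beta-\beta,\qquad a_n=\hat\alpha-\alpha+\langle E[X],b_n\rangle$$
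the residuals are
$$\hat\varepsilon_j=\varepsilon_j-a_n-\langle\xi_j,b_n\rangle. \tag{2.2}$$
The form of each expansion is determined by $a_n$. Under (ab.3) it equals $\langle E[X],b_n\rangle$, under (ab.2) it is zero, and under (ab.1) it equals $\overline\varepsilon_n-\langle\overline\xi_n,b_n\rangle$. Put $\kappa=1$ under (ab.1) or (ab.1'), and $\kappa=0$ under (ab.2). In these cases (X) and (2.1) give
$$a_n=\kappa\overline\varepsilon_n+o_{\mathbb P}(n^{-1/2}). \tag{2.3}$$
Finally, let
$$U=\langle X-E[X],b_n\rangle,\qquad v_n=E_X[U^2]\le E\|X\|^2\,\|b_n\|^2,\qquad D_n(z)=E_X[F(z+U)]-F(z).$$

**Theorem 2.1.** *Assume (M), (e), (X) and (b). The following expansions hold uniformly in $z\in\mathbb R$.*

*(i) Under (ab.1) and $E[\varepsilon^2]<\infty$,*
$$\hat F_n(z)=F_n(z)+f(z)\overline\varepsilon_n+D_n(z)+o_{\mathbb P}(n^{-1/2}).$$
*The term $D_n$ can be omitted if $v_n=o_{\mathbb P}(n^{-1/2})$, in particular under (ab.1').*

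*(ii) Under (ab.2), $\hat F_n(z)=F_n(z)+o_{\mathbb P}(n^{-1/2})$.*

*(iii) Under (ab.3), $\hat F_n(z)=F_n(z)+f(z)\langle E[X],\hat\beta-\beta\rangle+o_{\mathbb P}(n^{-1/2})$.*

**Proof of Theorem 2.1.** By (2.2), $\hat F_n(z)$ and $F_n(z)$ are the sample means of the functions $I\{e\le z+a_n+\langle x-E[X],b_n\rangle\}$ and $I\{e\le z\}$. With probability tending to one, these lie for all $z$ in the union of the class in (b) and the half-lines. Their squared $L^2(P)$-distance is
$$E_X|F(z+a_n+U)-F(z)|\le\|f\|_\infty(|a_n|+v_n^{1/2})=o_{\mathbb P}(1).$$
Hence (D) gives, uniformly in $z$,
$$\hat F_n(z)-F_n(z)=E_X[F(z+a_n+U)-F(z+U)]+D_n(z)+o_{\mathbb P}(n^{-1/2}).$$

By the mean value theorem, the first term on the right differs from $f(z)a_n$ by at most $\|f'\|_\infty|a_n|(|a_n|+v_n^{1/2})$. This is $o_{\mathbb P}(n^{-1/2})$: in (i) we have $a_n=O_{\mathbb P}(n^{-1/2})$ and $v_n=o_{\mathbb P}(1)$, while in (ii) and (iii) both $a_n$ and $v_n^{1/2}$ are $o_{\mathbb P}(n^{-1/4})$. Since $E_X[U]=0$, Taylor's formula gives $|D_n(z)|\le\frac12\|f'\|_\infty v_n$. Inserting the values of $a_n$ finishes the proof. $\Box$

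**Remark 2.2.** NS state (i) without $D_n$. By the theorem, their version holds exactly when $\sup_z|D_n(z)|=o_{\mathbb P}(n^{-1/2})$, and this can fail under their hypotheses.

Let $\mathcal H=\mathbb R$ and let $X,\varepsilon$ be independent and standard normal. Let $\hat\beta$ be the least squares estimator plus $n^{-1/4}$, and $\hat\alpha=\overline Y_n-\overline X_n\hat\beta$. Then (M), (e), (X) and (ab.1) hold. So does (b), with $\mathcal B=\mathbb R$, because the sets involved are half-planes. But $\sqrt n\,b_n^2\to1$ in probability, and therefore
$$\sqrt n\,D_n(z)=\sqrt n\Big(\Phi\big(z/\sqrt{1+b_n^2}\big)-\Phi(z)\Big)\xrightarrow{\ \mathbb P\ }-\tfrac12z\phi(z),$$
where $\Phi$ and $\phi$ are the standard normal cdf and density. The limit is nonzero for $z\ne0$.

The slip in NS is in the Taylor remainder $r_n(z)$, where $X$ is replaced by $E[X]$ inside a square. It also affects their Corollary 2.3(i). Their other three theorems assume the rate $o_{\mathbb P}(n^{-1/4})$ and are not affected. The same is true of Section 6 of Neumeyer and Selk (2025a).

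## 3 Tests based on the empirical cdf

### 3.1 Simple hypothesis

In the setting of Theorem 2.1, assume either (ab.1') with $E[\varepsilon^2]<\infty$, or (ab.2). Up to $o_{\mathbb P}(1)$, the process $\sqrt n(\hat F_n-F)$ is then the empirical process of the functions $I\{e\le z\}+\kappa f(z)e$. By (D) and boundedness of $f$, it converges weakly in $\ell^\infty(\mathbb R)$ to the centred Gaussian process with the covariances of these functions. This is Corollary 2.3 of NS, with (ab.1') in place of (ab.1).

### 3.2 Composite hypothesis

The null hypothesis is now $F=\Phi(\cdot/\vartheta)$ for some $\vartheta>0$. Put $\tilde\varepsilon_j=\varepsilon_j/\vartheta$ and
$$\hat\vartheta^2=\frac1n\sum_{j=1}^n\hat\varepsilon_j^2,\qquad T_{n,D}=n\int\big(\hat F_n(\hat\vartheta y)-\Phi(y)\big)^2\,d\Phi(y).$$
Assume (M), (X) and either (ab.1') or (ab.2). By (2.2),
$$\hat\vartheta^2-\frac1n\sum_{j=1}^n\varepsilon_j^2=-2a_n\overline\varepsilon_n-2\Big\langle\frac1n\sum_{j=1}^n\varepsilon_j\xi_j,b_n\Big\rangle+\frac1n\sum_{j=1}^n(a_n+\langle\xi_j,b_n\rangle)^2,$$
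which is $o_{\mathbb P}(n^{-1/2})$ by (2.1), (2.3) and the Cauchy–Schwarz inequality. Taking the square root gives
$$\frac{\hat\vartheta}{\vartheta}-1=\frac1{2n}\sum_{j=1}^n(\tilde\varepsilon_j^2-1)+o_{\mathbb P}(n^{-1/2}). \tag{3.1}$$

The covariances for both normality tests come from one projection formula, familiar from the iid case (Kac, Kiefer and Wolfowitz 1955; Durbin 1973). For $h\in L^2(\Phi)$ let $m_1(h)=E[\tilde\varepsilon h(\tilde\varepsilon)]$, $m_2(h)=E[(\tilde\varepsilon^2-1)h(\tilde\varepsilon)]$ and
$$Lh(e)=h(e)-E[h(\tilde\varepsilon)]-\kappa m_1(h)e-\tfrac12m_2(h)(e^2-1).$$
The functions $1,e,e^2-1$ are orthogonal in $L^2(\Phi)$ with squared norms $1,1,2$. Since $\kappa\in\{0,1\}$, the map $L$ is an orthogonal projection, and
$$E[Lh(\tilde\varepsilon)Lk(\tilde\varepsilon)]=\operatorname{Cov}(h(\tilde\varepsilon),k(\tilde\varepsilon))-\kappa m_1(h)m_1(k)-\tfrac12m_2(h)m_2(k). \tag{3.2}$$

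**Theorem 3.1.** *Assume (M), (X), (b), centred normal errors, and either (ab.1') or (ab.2). Then, uniformly in $y\in\mathbb R$,*
$$\hat F_n(\hat\vartheta y)-\Phi(y)=\frac1n\sum_{j=1}^n\Big(I\{\tilde\varepsilon_j\le y\}-\Phi(y)+\kappa\phi(y)\tilde\varepsilon_j+\frac{y\phi(y)}2(\tilde\varepsilon_j^2-1)\Big)+o_{\mathbb P}(n^{-1/2}).$$
*Moreover, $T_{n,D}$ converges in distribution to $\int_0^1G(t)^2dt$, where $G$ is centred Gaussian with*
$$\operatorname{Cov}(G(s),G(t))=s\wedge t-st-\phi(\Phi^{-1}(s))\phi(\Phi^{-1}(t))\big(\kappa+\tfrac12\Phi^{-1}(s)\Phi^{-1}(t)\big).$$

**Proof of Theorem 3.1.** Let $c_n=\hat\vartheta/\vartheta=1+O_{\mathbb P}(n^{-1/2})$. Theorem 2.1 is uniform in $z$, so we may substitute $z=\hat\vartheta y$:
$$\hat F_n(\hat\vartheta y)=F_n(\hat\vartheta y)+\kappa\phi(c_ny)\overline\varepsilon_n/\vartheta+o_{\mathbb P}(n^{-1/2}).$$
As $y\phi'(y)$ and $y^2\phi'(y)$ are bounded, we have uniformly in $y$
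$$\phi(c_ny)=\phi(y)+o_{\mathbb P}(1),\qquad \Phi(c_ny)=\Phi(y)+(c_n-1)y\phi(y)+O_{\mathbb P}(n^{-1}).$$
In particular $\sup_y|\Phi(c_ny)-\Phi(y)|=o_{\mathbb P}(1)$, so (D) for half-lines gives
$$F_n(\hat\vartheta y)=F_n(\vartheta y)+\Phi(c_ny)-\Phi(y)+o_{\mathbb P}(n^{-1/2}).$$
Together with (3.1), this proves the expansion.

Weak convergence follows from (D), applied to the half-lines together with $e$ and $e^2$, because $\phi(y)$ and $y\phi(y)$ are bounded. For $h=I\{\cdot\le y\}$ we have $m_1(h)=-\phi(y)$ and $m_2(h)=-y\phi(y)$. The summands are thus $Lh(\tilde\varepsilon_j)$, and (3.2) gives the covariance. The continuous mapping theorem and the substitution $t=\Phi(y)$ give the limit of $T_{n,D}$. $\Box$

## 4 Tests based on the empirical characteristic function

Let $\hat\varphi_n(t)=n^{-1}\sum_{j=1}^n\exp(it\hat\varepsilon_j)$, and let $W\ge0$ be a symmetric weight function with $\int t^4W(t)dt<\infty$. We take $W$ to be integrable near zero, so that $\int(1+t^2+t^4)W(t)dt<\infty$. Remark 4.3 covers the other weights. Write $\|\cdot\|_W$ for the norm of $L^2(W)=L^2(W(t)dt)$ and, as in NS, work with
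$$g_t(e)=\cos(te)+\sin(te).$$
A difference $\Delta$ of characteristic functions has even real part and odd imaginary part. Hence $\int|\Delta|^2W\,dt=\|\operatorname{Re}\Delta+\operatorname{Im}\Delta\|_W^2$, and it suffices to expand sample means of $g_t$.

Both hypotheses are handled by the same expansion. Let $(e_j,V_j)$ be iid, with $e_j$ real and $V_j$ in a separable Hilbert space, and let $\theta_n$ be a random element of that space. Define $r_n$ by
$$\frac1n\sum_{j=1}^ng_t(e_j-\langle V_j,\theta_n\rangle)=\frac1n\sum_{j=1}^ng_t(e_j)-\big\langle E[g_t'(e_1)V_1],\theta_n\big\rangle+r_n(t). \tag{4.1}$$
Lemma A.1 shows that $\|r_n\|_W=o_{\mathbb P}(n^{-1/2})$ whenever $E\|V_1\|^2<\infty$ and $\|\theta_n\|=o_{\mathbb P}(n^{-1/4})$.

### 4.1 Simple hypothesis

Let $F_0$ have characteristic function $\varphi_0=\varphi_{0,1}+i\varphi_{0,2}$, and put
$$T_{n,C_1}=n\int|\hat\varphi_n(t)-\varphi_0(t)|^2W(t)dt,\qquad Z_j(t)=g_t(\varepsilon_j)-\kappa t\big(\varphi_{0,1}(t)-\varphi_{0,2}(t)\big)\varepsilon_j.$$

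**Theorem 4.1.** *Assume (M), (X), $F=F_0$, and either (ab.1') with $E[\varepsilon^2]<\infty$, or (ab.2). Then*
$$T_{n,C_1}=n\int\Big(\frac1n\sum_{j=1}^nZ_j(t)-\varphi_{0,1}(t)-\varphi_{0,2}(t)\Big)^2W(t)dt+o_{\mathbb P}(1).$$
*Moreover, $T_{n,C_1}$ converges in distribution to $\|G\|_W^2$, where $G$ is centred Gaussian with covariance function $\operatorname{Cov}(Z_1(s),Z_1(t))$.*

**Proof of Theorem 4.1.** In (4.1) take $e_j=\varepsilon_j$, $V_j=(1,\xi_j)\in\mathbb R\times\mathcal H$ and $\theta_n=(a_n,b_n)$. Then $e_j-\langle V_j,\theta_n\rangle=\hat\varepsilon_j$. Since $\xi_1$ is centred and independent of $\varepsilon_1$,
$$E[g_t'(\varepsilon_1)V_1]=\big(t(\varphi_{0,1}(t)-\varphi_{0,2}(t)),\ 0\big).$$
So $b_n$ drops out of the linear term. With (2.3) we obtain
$$\frac1n\sum_{j=1}^ng_t(\hat\varepsilon_j)=\overline Z_n(t)+o_{\mathbb P}(n^{-1/2})\quad\text{in }L^2(W).$$
The $Z_j$ are iid with mean $\varphi_{0,1}+\varphi_{0,2}$ and $E\|Z_1\|_W^2<\infty$. By (C), $\sqrt n(\overline Z_n-E[Z_1])$ converges in distribution to $G$ in $L^2(W)$. Taking squared norms gives both assertions. $\Box$

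### 4.2 Composite hypothesis

With the notation of Section 3.2, the statistic for testing normality is
$$T_{n,C_2}=n\int\big|\hat\varphi_n(t/\hat\vartheta)-e^{-t^2/2}\big|^2W(t)dt.$$
We have $E[g_t(\tilde\varepsilon)]=e^{-t^2/2}$, and integration by parts gives
$$m_1(g_t)=E[g_t'(\tilde\varepsilon)]=te^{-t^2/2},\qquad m_2(g_t)=E[\tilde\varepsilon g_t'(\tilde\varepsilon)]=-t^2e^{-t^2/2}. \tag{4.2}$$
Thus $Lg_t(\tilde\varepsilon_j)$ is the summand that NS write out in their Theorem 4.2.

**Theorem 4.2.** *Assume (M), (X), centred normal errors, and either (ab.1') or (ab.2). Then*
$$T_{n,C_2}=n\int\Big(\frac1n\sum_{j=1}^nLg_t(\tilde\varepsilon_j)\Big)^2W(t)dt+o_{\mathbb P}(1).$$
*Moreover, $T_{n,C_2}$ converges in distribution to $\|G\|_W^2$, where $G$ is centred Gaussian with*
$$\operatorname{Cov}(G(s),G(t))=e^{-(s-t)^2/2}-\big(1+\kappa st+\tfrac12s^2t^2\big)e^{-(s^2+t^2)/2}.$$

**Proof of Theorem 4.2.** We treat the scale as one more coordinate. In (4.1) take
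$$e_j=\tilde\varepsilon_j,\qquad V_j=(1,\xi_j,\tilde\varepsilon_j),\qquad \theta_n=(a_n,\ b_n,\ \hat\vartheta-\vartheta)/\hat\vartheta.$$
Then $e_j-\langle V_j,\theta_n\rangle=\hat\varepsilon_j/\hat\vartheta$ and $\|\theta_n\|=o_{\mathbb P}(n^{-1/4})$. By (4.2), $E[g_t'(e_1)V_1]=(m_1(g_t),0,m_2(g_t))$. Inserting (2.3) and (3.1) yields
$$\frac1n\sum_{j=1}^ng_t(\hat\varepsilon_j/\hat\vartheta)-e^{-t^2/2}=\frac1n\sum_{j=1}^nLg_t(\tilde\varepsilon_j)+o_{\mathbb P}(n^{-1/2})\quad\text{in }L^2(W).$$
Now apply (C) and take squared norms. The covariance follows from (3.2), (4.2) and the identity $g_s(e)g_t(e)=\cos((s-t)e)+\sin((s+t)e)$. $\Box$

**Remark 4.3.** The proofs also cover weights that are not integrable near zero, as long as the limit process is a Gaussian element of $L^2(W)$, that is, $\int\operatorname{Var}(G(t))W(t)dt<\infty$. This is the moment condition needed for (C).

Under (ab.2), write the variance as half the mean squared difference of two independent summands. Fatou's lemma then gives $\liminf_{t\to0}t^{-2}\operatorname{Var}(G(t))>0$. Hence $\int t^2W(t)dt<\infty$, and the proofs apply unchanged.

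Under (ab.1') the residuals sum to zero. We may therefore replace $g_t(e)$ by $g_t(e)-te$ in (4.1) without changing the statistics or their leading terms. The new derivative is bounded by $\sqrt2\,t^2|e|$, so the variance bound in Lemma A.1 becomes $2t^4E[e_1^2\|V_1\|^2]/n$. The expectation is finite in both applications, and all remainders are controlled by $\int t^4W(t)dt$.

## 5 Conclusion

After the covariates are centred, the slope error has coefficient zero in the linear term of every expansion above. What remains is the effect of estimating location and scale in an iid sample, together with a remainder that is negligible at the rate $o_{\mathbb P}(n^{-1/4})$. For the ecf this argument needs neither assumption (e) nor the condition $E\|X\|^4<\infty$ of NS. For the cdf, Remark 2.2 shows that the rate cannot be weakened to $O_{\mathbb P}(n^{-1/4})$.

## Appendix A Auxiliary results

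**Lemma A.1.** *If $E\|V_1\|^2<\infty$ and $\|\theta_n\|=o_{\mathbb P}(n^{-1/4})$, then the remainder in (4.1) satisfies $\|r_n\|_W=o_{\mathbb P}(n^{-1/2})$. The vector $\theta_n$ may depend on the sample in any way.*

**Proof of Lemma A.1.** Let $A_n(t)=n^{-1}\sum_jg_t'(e_j)V_j-E[g_t'(e_1)V_1]$. Since $|g_t''|\le\sqrt2\,t^2$, Taylor's formula and the Cauchy–Schwarz inequality give
$$|r_n(t)|\le\|A_n(t)\|\,\|\theta_n\|+t^2\|\theta_n\|^2\,\frac1n\sum_{j=1}^n\|V_j\|^2.$$
Since $|g_t'|\le\sqrt2\,|t|$, (2.1) gives $E\|A_n(t)\|^2\le2t^2E\|V_1\|^2/n$. Integrating against $W$ and using Markov's inequality, we obtain
$$\|r_n\|_W\le O_{\mathbb P}(n^{-1/2})\|\theta_n\|+O_{\mathbb P}(1)\|\theta_n\|^2=o_{\mathbb P}(n^{-1/2}).\qquad\Box$$

This completes the proofs of the four theorems. The following supplement shows that (b) can be deleted from Theorem 3.1, and from Theorem 2.1 in the cases (ab.1'), (ab.2) and (ab.3). Applications then need no entropy calculation. The Gaussian perturbation in the proof comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002). Audibert and Bousquet (2007) combined PAC-Bayesian bounds with chaining.

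**Proposition A.2.** *Assume (M), (e), (X) and $|a_n|+\|b_n\|=o_{\mathbb P}(n^{-1/4})$. Then $\hat F_n(z)=F_n(z)+f(z)a_n+o_{\mathbb P}(n^{-1/2})$ uniformly in $z\in\mathbb R$.*

**Proof of Proposition A.2.** Put $V_j=(1,\xi_j)$, $\rho_j=\|V_j\|$ and $\theta_n=(a_n,b_n)$. Choose $\eta=\eta_n\to0$ so slowly that $\eta\ge1/\log n$ and $\mathbb P(\|\theta_n\|\le\delta)\to1$ for $\delta=\eta^2n^{-1/4}$. For large $n$, choose $h_0\in[\eta n^{-1/2},2\eta n^{-1/2})$ such that $\delta/h_0$ is a power of two.

We condition on the covariates and assume $n^{-1}\sum_j\rho_j^2\le 2+E\|X\|^2$, which has probability tending to one. From now on $E$ integrates over the errors, and $C$ denotes constants depending only on $P$. The vectors $w,\theta$ below may be restricted to the span of the $V_j$. Let $N$ be an independent standard normal vector in that span, with expectation $E_N$.

*Step 1: a bound at one scale.* Let $h\in[h_0,\delta]$, and let $q_j(w)\in[-1,1]$ be a measurable function of $(\varepsilon_j,w)$. Put
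$$S(w)=\sum_j\big(q_j(w)-Eq_j(w)\big),\qquad Q(w)=\sum_jE|q_j(w)|,$$
and suppose that $E_NQ(\theta+hN)\le Cnh$ for all $\|\theta\|\le\delta$.

For $|\lambda|\le1$ let $\Psi=\lambda S-\lambda^2Q$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $Ee^{\Psi(w)}\le1$. So $E_Ne^{\Psi(hN)}\le n^2$ with probability at least $1-n^{-2}$. Shifting $N$ and applying Jensen's inequality gives, for every $\theta$,
$$E_Ne^{\Psi(hN)}=E_Ne^{\Psi(\theta+hN)-\langle\theta,N\rangle/h-\|\theta\|^2/(2h^2)}\ge e^{E_N\Psi(\theta+hN)-\|\theta\|^2/(2h^2)}.$$
On that event, therefore, $\lambda E_NS(\theta+hN)\le C\lambda^2nh+K$ for all $\|\theta\|\le\delta$, where $K=\delta^2/(2h^2)+2\log n$. For large $n$ we have $K\le\eta\sqrt n\le nh$, so we may take $\lambda=\pm\sqrt{K/(nh)}$. With probability at least $1-2n^{-2}$ this yields
$$\sup_{\|\theta\|\le\delta}|E_NS(\theta+hN)|\le C\sqrt n\,\big(\delta h^{-1/2}+\sqrt{h\log n}\big). \tag{A.1}$$
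Summed over $h=h_0,2h_0,4h_0,\dots,\delta$, the right side is at most $C\sqrt n(\eta^{3/2}+\sqrt{\delta\log n})=o(\sqrt n)$.

*Step 2: telescoping.* Fix $z$ and let $x_j(w)=z+\langle V_j,w\rangle-\varepsilon_j$. Put
$$J_j(w)=I\{x_j(w)\ge0\},\qquad J_j^h(w)=E_NJ_j(w+hN)=\Phi\big(x_j(w)/(h\rho_j)\big).$$
Then
$$J_j(\theta)-J_j(0)=(J_j-J_j^{h_0})(\theta)+\sum_{h=h_0,2h_0,4h_0,\dots,\delta/2}(J_j^h-J_j^{2h})(\theta)+\big(J_j^\delta(\theta)-J_j(0)\big).$$
Each middle term equals $E_Nq_j(\theta+hN)$ for $q_j=J_j-J_j^{\sqrt3h}$. The last term has the same form, with $q_j=J_j-J_j(0)$ and $h=\delta$.

The first term has modulus $\Phi(-s)$, where $s=|x_j(\theta)|/(h_0\rho_j)$. For $q_j=I\{|x_j|\le h_0\rho_j\}$ we have
$$E_Nq_j(\theta+h_0N)\ge\Phi(-s)-\Phi(-s-1)\ge(1-e^{-1/2})\Phi(-s).$$

Since $f$ is bounded, all three choices of $q_j$ satisfy the condition on $Q$ in Step 1. By (A.1), the first terms sum over $j$ to at most $Cnh_0+o(\sqrt n)=o(\sqrt n)$ in modulus, and their expectations to at most $Cnh_0$. The centred sums of the other terms are bounded by (A.1) directly. Hence, with probability $1-O(n^{-2}\log n)$,
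$$\sup_{\|\theta\|\le\delta}\Big|\sum_j\big(J_j(\theta)-J_j(0)-F(z+\langle V_j,\theta\rangle)+F(z)\big)\Big|=o(\sqrt n), \tag{A.2}$$
where neither bound depends on $z$.

*Step 3: uniformity in $z$.* Choose $z_k$ with $F(z_k)=k/n$ for $0<k<n$. By a union bound, (A.2) holds at all $z_k$ with probability tending to one. Insert $\theta=\theta_n$. Taylor's formula and (2.1) give, uniformly in $z$,
$$\frac1n\sum_jF(z+\langle V_j,\theta_n\rangle)-F(z)=f(z)\big(a_n+\langle\overline\xi_n,b_n\rangle\big)+O_{\mathbb P}(\delta^2)=f(z)a_n+o_{\mathbb P}(n^{-1/2}).$$
So the assertion holds uniformly over the $z_k$. It is trivial at $z_0=-\infty$ and $z_n=\infty$, where the Lipschitz density $f$ tends to zero.

Between neighbouring points $\hat F_n$ is monotone, and $F_n$ varies by $o_{\mathbb P}(n^{-1/2})$, uniformly in $k$, by (D) for half-lines. The density varies there by $O(n^{-1/2})$, because
$$|f(z)-f(z')|^2\le|f(z)^2-f(z')^2|\le2\|f'\|_\infty|F(z)-F(z')|.$$
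The assertion follows for all $z$. $\Box$
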